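\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\G}{\mathcal{G}_n}
\newcommand{\R}{\mathcal{E}}

\title{A short proof of the excess risk bound for deep logistic regression with case-control data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Zheng and Yu bounded the excess risk of a neural network fitted to case-control data with estimated weights. We give a short proof of their bound. The probabilistic part consists of one symmetrization, Sauer's lemma and an inequality between two real numbers. The proof allows the weights to depend on the data in any way, needs no lower bound on the sample size, and yields a quadratic approximation term. Two powers of the dimension are misprinted in the original statement. We show by counterexamples that each must be changed, prove the corrected bound for all network sizes, and recover the printed constants for large networks that are not too narrow.
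\end{abstract}

\noindent{\em MSC:} 62D05 \ 62G08 \ 62J12\\
\noindent{\em Some key words}: Case-control sampling; Estimated weights; Excess risk; ReLU network; Symmetrization.

\section{Introduction}

A case-control study samples the two classes of a binary response separately. This secures enough observations of a rare class, but it determines the log-odds only up to an additive constant \cite{pp}. Shi, Zheng and Yu \cite{szy} recover that constant from an external summary statistic of the covariates. They estimate the case proportion, weight the logistic loss accordingly, and minimize it over ReLU networks. Their main result, Theorem 2 of \cite{szy}, is a non-asymptotic bound on the excess risk of the minimizer. Its proof adapts Theorem 11.4 of \cite{gkkw}. It uses six lemmas, a symmetrization in probability, a second uniform deviation theorem for squared losses, Bernstein's inequality and an integration of tails.

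Several other routes to such bounds are known for i.i.d.\ data and a fixed loss. Farrell, Liang and Misra \cite{flm} use localization, and the review \cite{jwyz} gives a current account of that method, based on Bousquet's inequality. Zhang, Shi and Zhou \cite{zsz} use covers in the supremum norm, which are unavailable here because the network parameters are unbounded. Shorter arguments come from the shifted processes of \cite{weg,zh} and the offset Rademacher complexity of \cite{lrs}, which Duan et al.\ \cite{duan} applied to deep logistic regression.

The closest argument to ours is that of Vijaykumar \cite{vij}. He observes that the logarithmic loss is quadratically curved in its own increments, and bounds the exponential moment of an offset process, indexed by pairs of functions, by summing over a cover. We use both ideas. His proof passes through a contraction inequality, and it concerns convex classes or the star estimator rather than the minimizer over a network class.

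Our proof makes two simplifications. First, we put the quadratic offset on the population side only, and check by the scalar inequality (\ref{two}) that it pays for swapping an observation with an independent copy. No localization, contraction, concentration theorem or control of empirical second moments is then needed. Second, we do this for cases and controls separately, before any weights appear. The rest of the argument is deterministic, so estimated weights cost nothing. This also closes gaps in \cite{szy}, whose proof treats the weights as constants and the sample as i.i.d., and whose Lemma 4 uses a pointwise inequality $r^2\leqslant Cr$ that fails where the excess loss $r$ is negative. The facts about networks used for the theorem are the two that \cite{szy} also quotes: a pseudo-dimension bound \cite{bhlm} and an approximation theorem \cite{jslh}.

Section \ref{method} recalls the model and the estimator. Section \ref{results} states the bound and compares it with the printed one. Section \ref{remarks} contains closing remarks, and the Appendix contains the proofs.

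\section{Method}\label{method}

\subsection{Model specification}

Let $Y\in\{0,1\}$ and $X\in\mathbb{R}^p$ satisfy $\mathsf{P}(Y=1\mid X)=\psi(g(X))$, where $\psi(v)=e^v/(1+e^v)$. Put $P_y=\mathsf{P}(Y=y)$. Write $\rho_y$ and $\E_y$ for the density of $X$ and the expectation given $Y=y$. Bayes' rule gives
\begin{equation}\label{bayes}
P_1\rho_1=e^{g}P_0\rho_0 .
\end{equation}
The primary sample $\{(y_i,x_i)\}_{i=1}^n$ consists of $n_1\geqslant1$ draws from $\rho_1$ and $n_0\geqslant 1$ draws from $\rho_0$, all independent. An external source supplies an estimate $\tilde\mu$ of $\mu=\E h(X)$ for a known function $h$. If the two means $\mu_y=\E_yh$ differ, then $P_1=(\mu-\mu_0)/(\mu_1-\mu_0)$.

\subsection{Functional approximation}

A multilayer perceptron (MLP) of width $W$ and depth $D$ has $D$ hidden layers of at most $W$ units, the activation $\sigma(v)=\max\{v,0\}$, and an affine output. Its size $S$ is the number of parameters of the full architecture. To bound the output by $B$ we use the clipping map
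\begin{equation}\label{clip}
T(v)=\max\{-B,\min\{v,B\}\}=\sigma(v+B)-\sigma(v-B)-B .
\end{equation}
The pseudo-dimension of a class of functions $f$ is the VC-dimension of the family of sets $\{(x,s):f(x)>s\}$. Clipping does not increase it, since $T(v)>s$ is equivalent to $v>s$ when $-B\leqslant s<B$, and other thresholds cannot be shattered.

\subsection{Model estimation}

The first step of \cite{szy} sets $\hat P_1=(\tilde\mu-\hat\mu_0)/(\hat\mu_1-\hat\mu_0)$, where $\hat\mu_y$ is the sample mean of $h$ in class $y$. Their analysis takes the resulting weights to be non-negative, so we project this value onto $[0,1]$, and use $1/2$ if it is undefined. Put
\[
\hat P_0=1-\hat P_1,\qquad \hat w_y^{-1}=n\hat P_y/n_y,\qquad \Lambda=2\hat w_1^{-1}+\hat w_0^{-1}\geqslant1 .
\]
Let $\ell_1=-\log\psi$ and $\ell_0=-\log(1-\psi)$. The second step takes $\widehat g_n$ to be a measurable minimizer, over a class $\G$ of networks, of
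\[
L_n(f)=\frac1n\sum_{i=1}^n\hat w_{y_i}^{-1}\ell_{y_i}(f(x_i))
=\sum_{y=0}^1\frac{\hat P_y}{n_y}\sum_{i:y_i=y}\ell_y(f(x_i)).
\]

\section{Theoretical results}\label{results}

Let $\mathcal W_B^\beta$ be the set of functions on $[0,1]^p$ whose weak derivatives of orders $0,\ldots,\beta$ are essentially bounded by $B$.

\begin{assumption}\label{a1}
$X$ takes values in $[0,1]^p$ and has a density.
\end{assumption}
\begin{assumption}\label{a2}
$g\in\mathcal W_B^\beta$ for some $\beta\in\mathbb N^+$ and $B\geqslant1$.
\end{assumption}
\begin{assumption}\label{a3}
$\G$ consists of the MLPs of width $W_n$, depth $D_n$ and size $S_n$, with output clipped by $T$.
\end{assumption}
\begin{assumption}\label{a4}
$h$ is bounded, $\mu_1\ne\mu_0$, $\tilde\mu-\mu=O_p(n^{-1/2})$, and $n_1/n$ stays away from $0$ and $1$.
\end{assumption}

\noindent{\it Assumptions \ref{a1}} and {\it\ref{a2}} place the problem on the unit cube, as the proof in \cite{szy} does; the density need not be bounded. {\it Assumption \ref{a3}} specifies how their requirement $\|f\|_\infty\leqslant B$ is enforced. One may instead keep those unclipped MLPs that are bounded by $B$. By (\ref{clip}), the proof below then applies with one more layer; see also Corollary \ref{printedcor}. {\it Assumption \ref{a4}} is needed only for the convergence rate.

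Let $Z=(Y,X)$ be a new observation from the case-control design, so that $Y=y$ with probability $n_y/n$ and $X$ then has density $\rho_y$. The excess loss is $r(Z;f)=\hat w_Y^{-1}\{\ell_Y(f(X))-\ell_Y(g(X))\}$. Define
\[
L(f)=\sum_{y=0}^1\hat P_y\E_y\ell_y(f),\qquad L^*=\inf_{\|f\|_\infty\leqslant B}L(f),\qquad \R(f)=L(f)-L^*,
\]
where the infimum is over measurable functions. Since $|g|\leqslant B$, we have $\E_Zr(Z;f)=L(f)-L(g)\leqslant\R(f)$. Write $d$ for the pseudo-dimension of $\G$, and $\E_{\mathcal S}$ for expectation over all the data.

\begin{thm}\label{main}
For $N_n,M_n\in\mathbb N^+$, let
\begin{gather*}
W_n=38\beta^2p^\beta N_n\lceil\log_2(8N_n)\rceil,\qquad D_n=21\beta^2M_n\lceil\log_2(8M_n)\rceil,\\
\varepsilon_n=18B\beta^2p^{3\beta/2}(N_nM_n)^{-2\beta/p}.
\end{gather*}
Under Assumptions \ref{a1} to \ref{a3} there is a function $\xi$ of the primary sample, with $\E_{\mathcal S}e^\xi\leqslant4$, such that for every value of $\hat P_1\in[0,1]$,
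\begin{equation}\label{path}
\E_Zr(Z;\widehat g_n)\leqslant\R(\widehat g_n)\leqslant60\Lambda B\,\frac{6d\log n+\xi}{n}+\min\Big\{\varepsilon_n,\frac38\varepsilon_n^2\Big\}.
\end{equation}
In particular, for a universal constant $c_2$,
\begin{equation}\label{mean}
\E_{\mathcal S}\E_Zr(Z;\widehat g_n)\leqslant c_2\,\E_{\mathcal S}(\Lambda^2)\,B\,\frac{S_nD_n\log S_n\log n}{n}+\varepsilon_n .
\end{equation}
\end{thm}

Theorem 2 of \cite{szy} is printed with the width $38\beta^2N_n\lceil\log_2(8N_n)\rceil$, assumes $n>d/2$, and reads
\begin{equation}\label{printed}
\E_{\mathcal S}\E_Zr(Z;\widehat g_n)\leqslant c_2\Lambda^2B^2\frac{S_nD_n\log S_n\log n}{n}+18\Lambda B\beta^2p^{3/2}(N_nM_n)^{-2\beta/p}.
\end{equation}
Its right side is random and its left side is not, which is why we give both (\ref{path}) and (\ref{mean}). For constant weights, $\E_{\mathcal S}(\Lambda^2)=\Lambda^2$. For estimated weights with $n_0,n_1\geqslant\lambda n$, we have $1\leqslant\Lambda\leqslant2/\lambda$, so (\ref{mean}) also holds with the realized $\Lambda^2$ and the constant $4c_2/\lambda^2$. Thus (\ref{mean}) saves a factor $B$ in the first term and a factor $\Lambda$ in the second.

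The other differences are two powers of $p$. The factor $p^\beta$ in our width belongs to the theorem of \cite{jslh} that \cite{szy} invokes. The exponent $3\beta/2$ is the one in Lemma 2 of \cite{szy} and in the last line of their proof of Theorem 2. Neither printed value can be kept in general.

\begin{prop}\label{false}
Inequality (\ref{printed}) fails in each of the following cases, even if $c_2$ may depend on $B,\beta,p$: i) with the printed width, for $\beta=1$ and $p=115$; ii) with the width of Theorem \ref{main}, for $\beta=4$ and large $p$.
\end{prop}

The quadratic term in (\ref{path}) does recover the printed width and constant, without clipping, for large networks that are not too narrow.

\begin{cor}\label{printedcor}
Let $\G$ consist of all unclipped MLPs bounded by $B$ with the printed width $W_n=38\beta^2N_n\lceil\log_2(8N_n)\rceil$ and the depth $D_n$ above. Suppose that $W_n\geqslant2p+10$, that $M_n\geqslant2$, and that $N_nM_n$ exceeds a constant depending only on $B,\beta,p$. Under Assumptions \ref{a1} and \ref{a2}, (\ref{mean}) holds with $\varepsilon_n$ replaced by $18B\beta^2p^{3/2}(N_nM_n)^{-2\beta/p}$.
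\end{cor}

The same term gives the rate of convergence.

\begin{cor}\label{rate}
In Theorem \ref{main}, fix $N_n$ and take $M_n\asymp(n/\log^4n)^{p/(4\beta+2p)}$. Under Assumptions \ref{a1} to \ref{a4},
\[
\big\{\E_X(\widehat g_n(X)-g(X))^2\big\}^{1/2}=O_p\big((n^{-1}\log^4n)^{\beta/(2\beta+p)}\big).
\]
\end{cor}

\noindent Corollary 1 of \cite{szy} states this rate in $L_1$ without the logarithm, which its proof drops when balancing the two terms. We do not claim the version without the logarithm.

\section{Concluding remarks}\label{remarks}

The accuracy of $\hat P_1$ plays no part in Theorem \ref{main}. An error in $\hat P_1$ shifts the target log-odds by a constant, and a network absorbs this shift in its output bias. The external information matters only in Corollary \ref{rate}, where the shift has to be small.

Exact minimization is not essential. If $L_n(\widehat g_n)$ is within $\tau$ of the infimum, the same proof adds $2\tau$ to (\ref{path}). We have not sought the smallest powers of $p$ for which the theorem holds.

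\appendix
\section{Appendix}

\subsection{Proof of the theorem}

We use three published results.
\begin{itemize}
\item[(F1)] \cite{sauer} A family of sets of VC-dimension $d$ has at most $\sum_{j\leqslant d}\binom kj\leqslant(k+1)^d$ traces on $k$ points.
\item[(F2)] \cite{bhlm} The MLPs of a given architecture with depth $D$ and size $S$ have pseudo-dimension at most $CSD\log S$, where $C$ is universal.
\item[(F3)] \cite[Theorem 3.3]{jslh} Let $\beta\in\mathbb N^+$. Suppose that the derivatives of $g$ on $[0,1]^p$ of order at most $\beta-1$ are bounded by $B_0$, and that those of order $\beta-1$ are $B_0$-Lipschitz in the Euclidean norm. For all $N,M\in\mathbb N^+$ and $\delta>0$, some MLP $\phi$ of width $38\beta^2p^\beta N\lceil\log_2(8N)\rceil$ and depth $21\beta^2M\lceil\log_2(8M)\rceil$ satisfies $|\phi-g|\leqslant18B_0\beta^2p^{3\beta/2-1}(NM)^{-2\beta/p}$ outside a set of Lebesgue measure at most $\delta$.
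\end{itemize}
Under Assumption \ref{a2}, (F3) applies with $B_0=\sqrt pB$, so its error is at most $\varepsilon_n$. Each $\ell_y$ is $1$-Lipschitz, and its oscillation on $[-B,B]$ is $\log(1+e^B)-\log(1+e^{-B})=B$. Suprema over $\G$ are measurable, because by continuity they can be restricted to a countable dense set of parameters.

The first lemma is the only probabilistic step. It holds for any class $\G$ of networks bounded by $B$.

\begin{lem}\label{swap}
For $y\in\{0,1\}$, let $u$ range over the functions $\{\ell_y(f)-\ell_y(\tilde f)\}/(30B)$ with $f,\tilde f\in\G$, and put
\[
\Delta_y=\sup_u\sum_{i:y_i=y}\big\{\E_y(u-3u^2)-u(x_i)\big\}\geqslant0 .
\]
Then $\E_{\mathcal S}e^{\Delta_y}\leqslant2n^{6d}$.
\end{lem}

\begin{proof}
Note that $|u|\leqslant1/30$. Put $\kappa(a,b)=b-3b^2-a$. For $|a|,|b|\leqslant1/30$,
\begin{equation}\label{two}
\frac{e^{\kappa(a,b)}+e^{\kappa(b,a)}}2=e^{-\frac32(a^2+b^2)}\cosh\Big\{(b-a)\Big(1-\tfrac32(a+b)\Big)\Big\}\leqslant1,
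\end{equation}
because $\cosh z\leqslant e^{z^2/2}$ and $1.1^2(b-a)^2/2\leqslant1.21(a^2+b^2)$.

Let $m=n_y$. Denote the covariates in class $y$ by $X_1,\ldots,X_m$, and let $X_1',\ldots,X_m'$ be an independent copy. Let $\kappa_i(u)$ be $\kappa(u(X_i),u(X_i'))$ or $\kappa(u(X_i'),u(X_i))$, according to the $i$th of $m$ independent fair coins. By Jensen's inequality and exchangeability,
\begin{equation}\label{sym}
\E e^{\Delta_y}\leqslant\E\sup_u\exp\sum_{i=1}^m\kappa(u(X_i),u(X_i'))=\E\sup_u\exp\sum_{i=1}^m\kappa_i(u).
\end{equation}
Condition on the $2m$ points. By (\ref{two}), for each fixed $u$ the mean of $\exp\sum_i\kappa_i(u)$ over the coins is at most $1$.

It remains to count. Call two members of $\G$ equivalent if, at each of the $2m$ points, they exceed the same thresholds among $-B+2Bj/m$, $1\leqslant j\leqslant m$. By (F1) there are at most $(2m^2+1)^d\leqslant(m+1)^{3d}\leqslant n^{3d}$ classes; choose a representative of each. Equivalent functions differ by at most $2B/m$ at the points. Replacing $f$ and $\tilde f$ by their representatives therefore changes $u$ there by at most $2/(15m)$. Since $|\partial_a\kappa|+|\partial_b\kappa|\leqslant2.2$, it changes $\sum_i\kappa_i(u)$ by at most $4.4/15<\log2$. So the last supremum in (\ref{sym}) is at most twice a sum of at most $n^{6d}$ terms, each of conditional mean at most $1$.
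\end{proof}

The second lemma uses the classical device of averaging two likelihoods \cite{vdg}. It is a midpoint form of the curvature inequality in \cite{vij}.

\begin{lem}\label{mid}
Let $|f|,|\tilde f|\leqslant B$, and define $\bar f$ by $\psi(\bar f)=\{\psi(f)+\psi(\tilde f)\}/2$. Then $|\bar f|\leqslant B$, and for each $y$ the difference $v=\ell_y(f)-\ell_y(\tilde f)$ satisfies
\[
v-\frac{v^2}{10B}\geqslant\frac12\ell_y(f)-\frac32\ell_y(\tilde f)+\ell_y(\bar f).
\]
\end{lem}

\begin{proof}
The value $\bar f$ lies between $f$ and $\tilde f$. For both $y$, $e^{-\ell_y(\bar f)}$ is the average of $e^{-\ell_y(f)}$ and $e^{-\ell_y(\tilde f)}$, so
\[
\ell_y(\bar f)=\tfrac12\ell_y(f)+\tfrac12\ell_y(\tilde f)-\log\cosh(v/2).
\]
The claim thus reduces to $\log\cosh(v/2)\geqslant v^2/(10B)$ for $|v|\leqslant B$. This follows by integration, since concavity gives $\frac12\tanh(s/2)\geqslant\frac{s}{2B}\tanh(B/2)\geqslant\frac s{5B}$ for $0\leqslant s\leqslant B$.
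\end{proof}

The third lemma rests on the fact that reweighting the classes shifts the log-odds \cite{pp}.

\begin{lem}\label{app}
Suppose that $\G$ contains the constants $0$ and $\pm B$. Suppose also that, for every $\delta>0$, some $\phi$ satisfies $|\phi-g|\leqslant\varepsilon$ outside a set of measure at most $\delta$, and $T(\phi+c)\in\G$ for all $c\in\mathbb R$. Then $3\inf_{f\in\G}\R(f)\leqslant\min\{\varepsilon,3\varepsilon^2/8\}$ for every $\hat P_1\in[0,1]$.
\end{lem}

\begin{proof}
If $\hat P_1\in\{0,1\}$, one of the constants $\pm B$ attains $L^*$. Otherwise put
\[
c=\log\frac{\hat P_1P_0}{\hat P_0P_1},\qquad \rho=\hat P_1\rho_1+\hat P_0\rho_0,\qquad k_a(v)=\log(1+e^v)-\psi(a)v .
\]
By (\ref{bayes}), $\hat P_1\rho_1=\psi(g+c)\rho$, and hence $L(f)=\int k_{g(x)+c}(f(x))\rho(x)\,dx$. Since $0\leqslant\psi'\leqslant1/4$, for all real $a$ and $v$,
\[
k_a(Tv)-k_a(Ta)=\int_a^v\{\psi(s)-\psi(a)\}1_{\{|s|<B\}}\,ds\in\big[0,(v-a)^2/8\big].
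\]
The lower bound shows that $T(g+c)$ attains $L^*$. The upper bound gives $\R(T(\phi+c))\leqslant\varepsilon^2/8+B\int_\Omega\rho$, where $\Omega$ is the exceptional set. The last integral tends to $0$ with $\delta$. Also $\R(0)\leqslant L(0)=\log2$. Therefore $3\inf_{\G}\R\leqslant\min\{3\varepsilon^2/8,3\log2\}$. The first entry is at most $\varepsilon$ if $\varepsilon\leqslant8/3$, and the second is at most $\varepsilon$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix the data, and take $f=\widehat g_n$ and any $\tilde f\in\G$. For $u=v/(30B)$ we have $30B(u-3u^2)=v-v^2/(10B)$. Multiply the sum in the definition of $\Delta_y$ by $30B\hat P_y/n_y$, apply Lemma \ref{mid}, and add over $y$. This gives
\[
\frac12L(\widehat g_n)-\frac32L(\tilde f)+L(\bar f)\leqslant L_n(\widehat g_n)-L_n(\tilde f)+\frac{30B}n\sum_{y=0}^1\hat w_y^{-1}\Delta_y .
\]
Since $L(\bar f)\geqslant L^*$ and $L_n(\widehat g_n)\leqslant L_n(\tilde f)$, it follows that
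\[
\R(\widehat g_n)\leqslant3\inf_{\tilde f\in\G}\R(\tilde f)+\frac{60\Lambda B}{n}\max\{\Delta_0,\Delta_1\}.
\]
Put $\xi=\max\{\Delta_0,\Delta_1\}-6d\log n$. Lemma \ref{swap} gives $\E_{\mathcal S}e^\xi\leqslant4$, and Lemma \ref{app} with (F3) gives (\ref{path}). Finally, $\Lambda\geqslant1$ and $\Lambda\xi\leqslant\Lambda^2+e^\xi$, so
\[
\E_{\mathcal S}\{\Lambda(6d\log n+\xi)\}\leqslant(6d\log n+5)\,\E_{\mathcal S}(\Lambda^2).
\]
Together with (F2) and $n\geqslant2$, this proves (\ref{mean}).
\end{proof}

\subsection{Proof of the corollaries and the proposition}

Nothing in this subsection is needed for Theorem \ref{main}.

\begin{proof}[Proof of Corollary \ref{printedcor}]
Here $C$ denotes constants depending only on $B,\beta,p$. If $N_n\geqslant p^\beta$, apply (F3) with $N=\lfloor N_n/p^\beta\rfloor$ and $M=M_n-1$, so that $NM\geqslant N_nM_n/(4p^\beta)$. If $N_n<p^\beta$, apply the fixed-width theorem of \cite{yz} with $D=D_n-1$. It states that MLPs of width $2p+10$ and depth $D\geqslant2$ approximate each $g\in\mathcal W_B^\beta$ uniformly to within $C(D^{-1}\log D)^{2\beta/p}$.

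In both cases the approximant $\phi$ has width at most $W_n$, depth less than $D_n$, and error $\varepsilon\leqslant C(N_nM_n)^{-2\beta/p}$ in the sense of Lemma \ref{app}. Filling the remaining layers with copies of (\ref{clip}) shows that $T(\phi+c)\in\G$ for all $c$. The proof of Theorem \ref{main} now gives (\ref{mean}) with second term $3\varepsilon^2/8\leqslant C(N_nM_n)^{-4\beta/p}$. This is below the stated term once $N_nM_n$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
We have $S_n\asymp D_n\asymp M_n\log n$, so (\ref{path}) and (F2) give
\[
\R(\widehat g_n)=O_p\big(n^{-1}M_n^2\log^4n+M_n^{-4\beta/p}\big)=O_p\big((n^{-1}\log^4n)^{2\beta/(2\beta+p)}\big).
\]
Assumption \ref{a4} and Chebyshev's inequality give $\hat P_1-P_1=O_p(n^{-1/2})$. In the notation of Lemma \ref{app}, therefore, $c=O_p(n^{-1/2})$, and $\rho$ is at least half the density of $X$ with probability tending to one. On $[-B,B]$ the function $k_a$ is minimized at $Ta$ and satisfies $k_a''\geqslant\psi'(B)$. Hence
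\begin{equation}\label{lower}
\R(f)\geqslant\tfrac12\psi'(B)\int\{f-T(g+c)\}^2\rho\qquad\text{whenever }|f|\leqslant B.
\end{equation}
The result follows because $|T(g+c)-g|\leqslant|c|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{false}]
Take $B=2$, $N_n=1$, $M_n=M$, $n_0=n_1$ and $h=g$, and let $\tilde\mu$ be the mean of $h$ over $n$ external draws. Then $\Lambda\leqslant4$. In both examples $X$ has a bounded positive density on the cube, and $g$ is smooth and non-constant. So $g(X)$ and $\psi(g(X))$ are positively correlated, $\mu_1>\mu_0$, and all the assumptions of \cite{szy} hold. The class $\G$ may be clipped or unclipped.

Applying (\ref{lower}) with the true proportion gives, for $f\in\G$,
\[
\E_Zr(Z;f)\geqslant\tfrac12\psi'(2)\E_X(f-g)^2-4|\hat P_1-P_1| .
\]
Let $n\to\infty$ with the architecture fixed. Then (\ref{printed}) would force
\begin{equation}\label{force}
\inf_{f\in\G}\E_X(f-g)^2\leqslant Cp^{3/2}M^{-2\beta/p},
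\end{equation}
with $C$ absolute for $\beta\leqslant4$.

i) Let $X$ be uniform and $g(x)=\|x\|_2^2/p$. The width is $114<p$, so the first weight matrix has a non-trivial kernel, and each $f\in\G$ is constant along some direction. On a segment of length $t$ in that direction, $g$ is a quadratic with leading coefficient $1/p$, so the integral of $(f-g)^2$ is at least $t^5/(180p^2)$. Integrating over the parallel chords of the inscribed ball gives a positive lower bound for $\E_X(f-g)^2$ that is independent of $f$ and $M$. This contradicts (\ref{force}) for large $M$.

ii) Let $p\to\infty$. Take a maximal set $z_1,\ldots,z_m$ in the cube with mutual Euclidean distances at least $2$. The balls of radius $2$ about these points cover the cube, and each has volume at most $(8\pi e/p)^{p/2}$. Hence $m\geqslant(\sqrt p/9)^p$. Fix a smooth $\chi$ equal to a constant $a>0$ on $[0,1/4]$ and to $0$ on $[1,\infty)$, and put
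\[
g_s(x)=\sum_{j=1}^ms_j\chi(\|x-z_j\|_2^2),\qquad s\in\{-1,1\}^m .
\]
The summands do not overlap, and their partial derivatives of order at most $4$ are bounded independently of $p$. After scaling $\chi$, all $g_s$ lie in $\mathcal W_2^4$ for every $p$. Let $A_j$ be the part of the cube within distance $1/2$ of $z_j$. Let $X$ be uniform on the cube with probability $1/2$, and otherwise uniform on a uniformly chosen $A_j$.

Take $M=\lceil(\sqrt p/18)^{p/2}\rceil$. The right side of (\ref{force}) is $O(p^{-1/2})$, while (F2) gives $d\leqslant p^{O(1)}M^2=o(m)$. Suppose that (\ref{force}) holds for every $g_s$, and draw $x_j$ uniformly from $A_j$. Since $g_s=as_j$ on $A_j$, each $s$ has a network whose signs at $x_1,\ldots,x_m$ differ from $s$ in $o(m)$ places in expectation, uniformly in $s$. By averaging and Markov's inequality, for some choice of the $x_j$ at least half of all $s$ lie within Hamming distance $o(m)$ of a sign pattern of $\G$. By (F1) there are $e^{o(m)}$ patterns, and each such Hamming ball has $e^{o(m)}$ points. Thus $2^{m-1}\leqslant e^{o(m)}$, a contradiction.
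\end{proof}

\end{document}
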